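# On Arbitrary Multicast Demands at a Relay with Delayed State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared relay often has to deliver each message to a whole group of users, while learning the links only after it has used them. We study this problem for arbitrary, possibly overlapping, multicast demands. The states are i.i.d. over time, reach the relay with unit delay, and are known to all users at decoding time.

Our main result is for a relay with $M$ antennas and single-antenna users under i.i.d. Rayleigh fading. If no user requests more than a fraction $\varepsilon$ of the traffic, a total of at least $(1/M+10\sqrt\varepsilon)^{-1}$ degrees of freedom (DoF) is achievable, for every finite number of users. Thus $K$ disjoint groups of any sizes obtain $(1-o(1))M$ DoF as $K/M^2\to\infty$, and no state information could give more than $M$. The scheme chooses its interference alignment basis after the symbols have been sent.

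We also determine the DoF region within a factor of $2$ when there are at least as many antennas as users. For binary on/off links that are independently on with probability $p$, we determine the capacity region within a factor of $2-p$. The results apply to $K$-pair two-way relaying when the end users know the current states.

## I. Introduction

In two-way relaying, the relay learns the sum of a pair's messages and returns it to both members of the pair. Its downlink therefore carries multicast traffic. Lin and Wang [1] found the capacity region of a symmetric two-pair network, to within a bounded gap, when the relay is intermittently available and its state information is delayed. In their model the two members of a pair have the same link state and the same signal-to-noise ratio. Each pair then acts as one receiver, and the downlink carries two private messages.

This reduction fails once every user has its own link state. Delayed state information is useful because it tells the relay what each user has overheard, and the members of a group overhear different things. If the relay sends fresh symbols from two or more antennas, any two users hear linearly independent combinations of them. The two immediate schemes are then poor. Serving one group at a time gives one DoF in total. Sending a private copy to each of the $m$ members of a group gives at most $M/m$.

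We ask whether the benefit of delayed state information survives when messages have large and overlapping audiences. We obtain three answers, all with guarantees independent of the audience sizes.

1. Under i.i.d. Rayleigh fading, an $M$-antenna relay delivers nearly $M$ DoF whenever each user requests a fraction much smaller than $1/M^2$ of the traffic.
2. With at least as many antennas as users, the standard outer bound is within a factor of $2$ for all demands. In this regime, $K$ disjoint groups with equal rates obtain between $K/(H_K+1)$ and $K/H_K$ DoF, where $H_K=\sum_{k\le K}1/k$.
3. For independent on/off links with a common probability $p$, the outer bound is within a factor of $2-p$ for all demands. For fixed $p$ and $K$ disjoint groups with equal rates, the gap decays exponentially in $K$.

The main new idea is behind the first result. The relay sends symbols with no precoding. Once it has learned the channel, it expands these symbols in the alignment basis that it would have used with instantaneous knowledge. It then broadcasts the few coordinates that fall outside the aligned subspaces. After this correction, arbitrarily many users with independent channels know the *same* linear functions of the transmitted block.

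**Related work:** For private messages, the basic delayed-state results are due to Maddah-Ali and Tse [2] for fading, and to Wang [3] and Gatzianas, Georgiadis and Tassiulas [4] for erasures. Equal-rate messages for all user subsets of one size are treated in [2], [5], and two users with a common message in [6], [7]. The closest work on groups is by Onaran, Gatzianas and Fragouli [8]. They achieve the capacity for two groups of two users under i.i.d. erasures, and improve on time sharing for two larger groups. We know of no earlier approximation for general demands under delayed state information that is uniform in the number of users.

For constant real channels known in advance, $K$ groups of any finite size can obtain $MK/(M+K-1)$ DoF [9], [10]. We borrow the alignment pattern of those papers, in the monomial form of Cadambe and Jafar [11]. Retrospective alignment, by other constructions, was introduced in [12]. Lemma IV.2 below is the delivery step of decentralized coded caching [13], and Lemma IV.3 is a form of the retransmission step of [2]–[4]. These two steps were combined in [5], [14] for users whose caches are filled free of charge. Here the side information must be created over the channel, and its cost is the central issue.

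## II. Problem Formulation

### A. Channel Model

A relay serves the users in $[N]=\{1,\dots,N\}$. It holds finitely many independent, uniformly distributed messages. Message $s$ must be decoded by every user in a nonempty set $\mathcal U_s\subseteq[N]$, called its audience. The audiences are arbitrary. We consider two channels.

*Fading model.* The relay has $M$ antennas and average power $P$. User $i$ receives

$$Y_i[t]=\sum_{a=1}^M h_{ia}[t]X_a[t]+Z_i[t],$$

where all gains and noises are i.i.d. $\mathcal{CN}(0,1)$. The state is the matrix of gains.

*On/off model.* The input is one bit, and

$$Y_i[t]=S_i[t]X[t].$$

The states $S_i[t]$ are i.i.d. Bernoulli$(p)$ across users and time, with $0<p<1$. This is a single level of the binary expansion model in [1], with a separate state for each user.

### B. State Information and Delivery Time

The input at time $t$ is a function of the messages and of the states up to time $t-1$. Every user knows the whole state sequence when it decodes. The number of users is fixed as the blocklength grows.

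Let $\mathscr C$ be the capacity region in the on/off model. In the fading model, let it be the DoF region, with rates normalized by $\log P$ as $P\to\infty$. For a nonzero vector $w=(w_s)\ge0$ of message sizes, define the delivery time

$$T^*(w)=\inf\{T>0: w/T\in\mathscr C\}.$$

This function determines $\mathscr C$. Each message is counted once in a sum of rates, whatever its audience.

## III. Main Results

*Notations:*

- $W=\sum_s w_s$ is the total demand.
- The *load* of a user is the total size of the messages it requests, and $g$ is the largest load.
- $\delta=1-p$, and $\varphi(u)=\delta^u/(1-\delta^u)$ for $u>0$.

**Greedy order:** Choose users one at a time. At step $k$, choose a user for which the requested messages that no earlier user requests have the largest total size. These messages form *class* $k$, and $g_k$ denotes their total size. Then

$$g=g_1\ge\dots\ge g_N\ge g_{N+1}:=0,$$

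and the load of every user within classes $k,\dots,N$ is at most $g_k$.

**Outer bound:** Define

$$T_{\rm out}=\sum_{k=1}^N\frac{g_k}{\min(k,M)}\quad\text{(fading)},\qquad T_{\rm out}=\sum_{k=1}^N\frac{g_k}{1-\delta^k}\quad\text{(on/off)}.$$

Known converses give $T^*\ge T_{\rm out}$; see Appendix A. Our contribution is achievability.

**Theorem III.1 (Any Number of Antennas and Users).** *In the fading model, for all $M$ and $N$, all audiences and all message sizes,*

$$\frac WM\le T^*\le\frac WM+10\sqrt{gW}.\tag{1}$$

*In particular, the sum DoF $d_\Sigma$ of $K$ disjoint groups of arbitrary finite sizes satisfies*

$$\frac1M\le\frac1{d_\Sigma}\le\frac1M+\frac{10}{\sqrt K}.$$

**Theorem III.2 (The Whole Region Within a Factor of Two).** *The following hold for all $N$, all audiences and all message sizes.*

*(a) In the on/off model, let $\Phi=T_{\rm out}-W=\sum_k g_k\varphi(k)$ and $\lambda=\Phi/(g\varphi(1))\ge1$. Then*

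$$T_{\rm out}\le T^*\le T_{\rm out}+\frac{1+\ln\lambda}{\lambda}\,\Phi\le(2-p)T_{\rm out}.\tag{2}$$

*(b) In the fading model with $M\ge N$, let $\lambda=T_{\rm out}/g\ge1$. Then*

$$T_{\rm out}\le T^*\le\Big(1+\frac{1+\ln\lambda}{\lambda}\Big)T_{\rm out}\le2T_{\rm out}.\tag{3}$$

*(c) Suppose there are $K$ messages of unit size with disjoint audiences. Then $T^*\le T_{\rm out}+K\varphi(K)$ in case (a), and $H_K\le T^*\le H_K+1$ in case (b).*

In both (2) and (3), the ratio $T^*/T_{\rm out}$ tends to one as $\lambda$ grows. For a numerical example, take $p=0.6$ as in [1], with ten disjoint groups of any sizes and unit messages. Part (c) gives $10.968\le T^*\le10.971$, whereas time sharing needs about $16.67$.

We next return to two-way relaying. Consider $K$ pairs $(\mathsf A_k,\mathsf B_k)$ of single-antenna users. The members of each pair exchange messages through the relay, all at the same rate. All terminals are full duplex, and there are no direct links. The end users know all current and past states, while the relay knows only past states. This is the setting denoted $(\mathrm i,\mathrm d)$ in [1].

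**Corollary III.3 (Two-Way Relaying).**

*(a) Let the downlink be the fading model. Let the uplink to the $M$ relay antennas also be i.i.d. Rayleigh, with power $P$ per user and gains either equal to or independent of the downlink gains. The largest common DoF $d$ per user satisfies*

$$\Big(\frac KM+10\sqrt K\Big)^{-1}\le d\le\frac MK.$$

*Hence the total $2Kd$ is $(1-o(1))\,2M$ as $K/M^2\to\infty$.*

*(b) Let the downlink be the on/off model, and let the uplink be $Y_{\mathsf R}=\bigoplus_u S_uX_u$. Put $T_K=\sum_{k\le K}(1-\delta^k)^{-1}$. Suppose $(1-p^2)^K\le\delta/(Kp+\delta)$, which holds for all sufficiently large $K$. Then the largest common rate $R$ satisfies*

$$\frac1{T_K+K\varphi(K)}\le R\le\frac1{T_K}.$$

**Remark:** These results are approximations. We do not know whether the square-root term in (1) is necessary. This leaves the order of $d_\Sigma$ undetermined when $\sqrt K\ll M\ll N$. The fading results concern DoF only, and the blocklength grows very quickly with $N$. We make no claim about two-way relaying when the end users also have delayed state information.

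Section IV develops a coding framework shared by the two theorems. Sections V and VI prove their inner bounds. The converses, the treatment of noise and the proof of the corollary are in the Appendix.

## IV. Creating and Using Side Information with Delayed States

Symbols lie in $\mathbb F_2$ in the on/off model and in $\mathbb C$ in the fading model. In the latter we set the noise to zero until Appendix B. All operations are linear.

Let $n$ be a large scaling parameter. *Length* $x$ means $xn+o(n)$ symbols, and *time* $x$ means $xn+o(n)$ slots. Message $s$ has length $w_s$. Each scheme has a finite number of steps, independent of $n$.

In the fading model all lengths are deterministic, and decoding succeeds almost surely. In the on/off model, lengths depend on past states and have the stated values with probability tending to one. An overrun is counted as an error. Every matrix and index set below is a function of past states, so the users know it when they decode.

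For $I\subseteq[N]$, write

$$\pi_\tau(I)=\tau^{|I|}(1-\tau)^{N-|I|}.$$

If $I\sim\pi_\tau$ and $J\sim\pi_\theta$ are independent, then $I\cup J\sim\pi_{\tau'}$, where

$$1-\tau'=(1-\tau)(1-\theta).\tag{4}$$

**Passes.** A *$(\theta,c)$-pass* is a transmission procedure that takes any vector $\mathbf x$ of length $x$ and uses time at most $cx$. It produces an invertible matrix $U$ and a partition of the coordinates of $U\mathbf x$ into parts indexed by $J\subseteq[N]$. Part $J$ has length $x\pi_\theta(J)$, and every user in $J$ can compute it from what that user received during the pass.

For example, uncoded transmission in the on/off model is a $(p,1)$-pass, by the law of large numbers.

**Ages.** A message of length $x$ has *age* $\tau$ if an invertible linear image of it is divided into parts of lengths $x\pi_\tau(I)$, with part $I$ known to every user in $I$. Every message starts at age $0$.

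**Lemma IV.1.** *With a $(\theta,c)$-pass, a message of length $x$ and age $\tau$ can be brought to the age $\tau'$ of (4) in time $cx$.*

*Proof.* Pass each part separately. Users in $I$ know part $I$, and hence its image under $U$. The subpart indexed by $(I,J)$ is therefore known to every user in $I\cup J$. Group the subparts by this union. ∎

**Pools.** A *pool* of age $\tau>0$ and load $\rho$ consists of a vector $\mathbf z_I$ for each nonempty $I\subseteq[N]$, of length

$$\rho\,\frac{1-\tau}{\tau}\,\pi_\tau(I).$$

Delivering the pool means delivering each $\mathbf z_I$ to all users in $I$. Its total length is at most $\rho(1-\tau)/\tau$, which does not depend on $N$.

**Lemma IV.2.** *Suppose some messages have age $\tau>0$, and each user requests a subfamily of total length at most $\rho$. These requests can be met by delivering a pool of age $\tau$ and load $\rho$.*

*Proof.* For $i\in I$, let $\mathbf x_{i,I}$ be the concatenation of the parts indexed by $I\setminus\{i\}$ of the messages requested by $i$. Pad it with zeros to length

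$$\rho\,\pi_\tau(I\setminus\{i\})=\rho\,\frac{1-\tau}{\tau}\,\pi_\tau(I),$$

and set $\mathbf z_I=\sum_{i\in I}\mathbf x_{i,I}$.

User $i\in I$ knows every summand other than its own, so it recovers $\mathbf x_{i,I}$. As $I$ varies, it obtains all requested parts whose index omits $i$. It already knows the remaining parts. ∎

**Lemma IV.3.** *With a $(\theta,c)$-pass, delivery of a pool of age $\tau$ and load $\rho$ can be reduced to delivery of a pool of age $\tau'$ and the same load. The reduction takes time at most $c\rho(1-\tau)/\tau$.*

*Proof.* Pass every $\mathbf z_I$, obtaining parts indexed by $(I,J)$. For each nonempty $I'$, concatenate the parts with $I\cup J=I'$ into a vector $\mathbf y_{I'}$.

A user $i\in I'$ knows all of $\mathbf y_{I'}$ except possibly the parts with $i\in I\setminus J$. Conditional on $I\cup J=I'$, this event has probability $\tau(1-\theta)/\tau'$. The missing parts thus have length

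$$\rho\,\frac{1-\tau}{\tau}\,\pi_{\tau'}(I')\,\frac{\tau(1-\theta)}{\tau'}=\rho\,\frac{1-\tau'}{\tau'}\,\pi_{\tau'}(I').$$

Let $e$ be the largest number of missing coordinates among the users in $I'$. In a uniformly random binary matrix with $e+N$ rows, any given set of at most $e$ columns is dependent with probability less than $2^{-N}$. Hence some binary matrix $G$ has independent columns on the missing set of every user in $I'$. Independence modulo two also implies independence over $\mathbb C$.

Take $G\mathbf y_{I'}$ as the new pool vector for $I'$. Once it is delivered, all users in $I'$ know $\mathbf y_{I'}$. A user $i\in I$ then knows every part $(I,J)$, because $i\in I\cup J$. It inverts the matrix of the pass and obtains $\mathbf z_I$. ∎

## V. Proof of the Inner Bound in (1) for an Arbitrary Number of Antennas

### A. Insights from Instantaneous State Information

Divide the users into $L$ cells, and suppose for a moment that the relay knows the channel in advance. In the alignment pattern of [9]–[11], each cell is given a $d$-dimensional subspace of time signals, used by all $\mu$ active antennas. These $\mu$ signals occupy about $d$ dimensions at a user outside the cell, and $\mu d$ dimensions at a user inside it. About $(L+\mu-1)d$ slots are needed.

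The $L$ subspaces together fill $Ld$ of these dimensions. When $L\gg\mu$, an *arbitrary* transmitted signal is therefore an aligned signal plus a remainder with few coordinates. The relay can compute this decomposition afterwards and broadcast the remainder.

The coordinates obtained by a cell depend on the channel, so the relay cannot choose their content. They are nevertheless common side information, which is all that Section IV requires.

### B. Alignment after Transmission

We use a standard fact. Evaluate at most $\nu$ distinct monomials, with integer exponents, at $\nu$ independent points drawn from a distribution with a density. The resulting vectors in $\mathbb C^\nu$ are almost surely linearly independent. Indeed, the terms in the expansion of a maximal square minor are distinct monomials. After clearing denominators, that minor is a nonzero polynomial.

**Lemma V.1.** *In the fading model, let $L\ge1$ and $1\le\mu\le M$ be integers. For every $N$, a $(1/L,c)$-pass exists whenever*

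$$c>\frac1\mu+\frac{\mu-1}{L+\mu-1}.$$

*Proof.* First fix an assignment $\gamma:[N]\to[L]$ of users to cells. Empty cells are allowed. For an integer $b\ge1$, put

$$d=b^{N\mu},\qquad d^+=d\,(1+1/b)^\mu,\qquad \nu=\mu d+(L-1)d^+.$$

For $\ell\in[L]$ and $\alpha\in\{0,\dots,b-1\}^{N\times\mu}$, define

$$m_{\ell,\alpha}=h_{11}^{2b\ell}\prod_{i:\gamma(i)\ne\ell}\ \prod_{a\le\mu}h_{ia}^{\alpha_{ia}}\prod_{i:\gamma(i)=\ell}\ \prod_{a\le\mu}h_{ia}^{2\alpha_{ia}}.$$

In both $m_{\ell,\alpha}$ and $h_{ia}m_{\ell,\alpha}$, the exponent of $h_{11}$ lies between $2b\ell$ and $2b\ell+2b-1$. It therefore identifies $\ell$. In particular, the $Ld$ monomials $m_{\ell,\alpha}$ are distinct.

**Phase I.** The relay takes $\mu\nu$ symbols and arranges them as $\mathbf x_1,\dots,\mathbf x_\mu\in\mathbb C^\nu$. Antenna $a$ sends $\mathbf x_a$ over $\nu$ slots. This uses no state information.

**Phase II.** The relay now knows the gains of those slots. For a monomial $m$, let $v(m)\in\mathbb C^\nu$ list its values in them. Since $Ld\le\nu$, the vectors $v(m_{\ell,\alpha})$ are almost surely independent. Complete them to a basis by unit vectors $\mathbf e_1,\dots,\mathbf e_{\nu-Ld}$, chosen by a fixed rule, and expand

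$$\mathbf x_a=\sum_{\ell,\alpha}u_{a,\ell,\alpha}\,v(m_{\ell,\alpha})+\sum_{r=1}^{\nu-Ld}\sigma_{a,r}\,\mathbf e_r.$$

The map from the original symbols to $(u,\sigma)$ is invertible. The relay sends the $\mu(\nu-Ld)$ numbers $\sigma_{a,r}$ from one antenna, one per slot. Every user learns them.

**Decoding.** User $i$ removes their contribution from its Phase I observations and is left with

$$\sum_{\ell}\sum_{a,\alpha}u_{a,\ell,\alpha}\,v(h_{ia}m_{\ell,\alpha}).\tag{5}$$

Monomials with different $\ell$ are distinct. For a fixed $\ell$ there are two cases.

- If $\ell=\gamma(i)$, then $h_{ia}$ is the only one of $h_{i1},\dots,h_{i\mu}$ with an odd exponent in $h_{ia}m_{\ell,\alpha}$. The monomial determines $a$, and then $\alpha$. These $\mu d$ monomials are distinct.
- If $\ell\ne\gamma(i)$, multiplication by $h_{ia}$ increases $\alpha_{ia}$ by one. The $\mu$ indices $\alpha_{i1},\dots,\alpha_{i\mu}$ then lie in $\{0,\dots,b\}$, and the other indices are unchanged. At most $d^+$ distinct monomials occur.

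So (5) involves at most $\nu$ distinct monomials, and their vectors are almost surely independent. User $i$ can read off the coefficient of each one. In particular, it learns $u_{a,\gamma(i),\alpha}$ for all $a$ and $\alpha$. These coordinates are the same for all users in its cell.

Distribute the public coordinates $\sigma$ evenly among the cells, over repeated blocks. Each cell is then assigned a fraction $1/L$ of the coordinates, all known to its members. The number of slots per symbol is

$$\frac{\nu+\mu(\nu-Ld)}{\mu\nu}=\frac1\mu+1-\frac{Ld}{\nu},$$

which tends to $1/\mu+(\mu-1)/(L+\mu-1)$ as $b\to\infty$. Fix $b$ so that it is less than $c$.

Finally, cut a long vector into $L^N$ equal segments and use a different assignment $\gamma$ on each. Label the coordinates assigned to cell $\ell$ by the set $\gamma^{-1}(\ell)$. For uniform $\gamma$, this set has distribution $\pi_{1/L}$. A bounded number of leftover symbols can be broadcast directly. This is the required pass. ∎

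### C. Choice of the Passes

Let

$$c(L)=\min_{1\le\mu\le M}\Big\{\frac1\mu+\frac{\mu-1}{L}\Big\}.$$

Lemma V.1 gives a $(1/L,c)$-pass for every $c>c(L)$. We use finitely many passes and $T^*$ is an infimum, so we may calculate with $c(L)$ itself. The choices $\mu=M$ and $\mu=\lceil\sqrt L\rceil$ give

$$c(L)\le\frac1M+\frac ML\quad\text{for all }L,\qquad c(L)\le\frac2{\sqrt L}\quad\text{for }L\le M^2.\tag{6}$$

Together these imply $c(L)\le1/M+2/\sqrt L$ for all $L$.

By scaling, assume $g=1$, so that $W\ge1$. Pass every message once with $L_0$ cells, where $L_0$ is chosen below. This takes time $Wc(L_0)$. By Lemma IV.2, it remains to deliver a pool of load $1$ and age $1/L_0$.

Describe a pool of age $\tau$ by $D=(1-\tau)/\tau$. Initially $D=D_0=L_0-1$. Apply Lemma IV.3 repeatedly, each time with $L=\lfloor D\rfloor+1$ cells. Since $L>D$, one step takes time at most

$$D\,c(L)\le D/M+2\sqrt D.\tag{7}$$

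If $D<1$, then $L=1$, and the step simply broadcasts the pool and finishes. Otherwise (4) gives

$$1+\frac1{D'}=\Big(1+\frac1D\Big)\Big(1+\frac1{L-1}\Big)\ge1+\frac2D,$$

so the new value satisfies $D'\le D/2$. Summing (7), the pool is delivered in time at most

$$\frac{2D_0}M+\frac{2\sqrt{D_0}}{1-2^{-1/2}}\le\frac{2D_0}M+7\sqrt{D_0}.\tag{8}$$

If $M\le\sqrt W$, choose $L_0=\lceil M\sqrt W\rceil$. By (6), the first pass takes time at most $W/M+\sqrt W$. Also $D_0<M\sqrt W\le W$, so (8) is at most $9\sqrt W$.

If $M>\sqrt W$, choose $L_0=\lceil W\rceil\le M^2$. Every pass then has $L\le M^2$, so the second bound in (6) applies throughout. The first pass takes time at most $2\sqrt W$. The terms containing $1/M$ can be dropped from (7) and (8), and the pool takes time at most $7\sqrt W$.

In both cases $T^*\le W/M+10\sqrt W$. Undoing the scaling proves the upper bound in (1). For $K$ disjoint groups, take $W=K$ and $g=1$. ∎

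## VI. Proof of the Inner Bounds in Theorem III.2

We now use one fixed $(\theta,c)$-pass throughout, with $0<\theta<1$. In this section $\delta=1-\theta$, and $\varphi$ and $\Phi=\sum_k g_k\varphi(k)$ are defined with this value of $\delta$. After $r$ passes a message has age $1-\delta^r$.

### A. A Schedule from the Greedy Order

By Lemma IV.3, a pool of age $1-\delta^r$ and load $\rho$ can be delivered in time arbitrarily close to $c\rho F(r)$, where

$$F(r)=\sum_{l\ge r}\varphi(l).$$

To see this, stop after sufficiently many steps and broadcast the remaining pool to everyone. Its length tends to zero. Broadcasting takes one slot per symbol in the fading model, and $1/p$ slots per bit with an erasure code in the on/off model.

**Lemma VI.1.** *For all integers $r_1\ge\dots\ge r_N\ge1$,*

$$T^*\le c\sum_{k=1}^N\big[g_kr_k+(g_k-g_{k+1})F(r_k)\big].\tag{9}$$

*Proof.* For each user, lay its requested messages end to end on the half-line, in decreasing order of class. Its load in classes $k,\dots,N$ is at most $g_k$, so its class-$k$ messages lie in $[0,g_k)$. Assign *level* $j$ to the portion lying in $[g_{j+1},g_j)$.

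Each user now requests total length at most $g_j-g_{j+1}$ at level $j$. Any portion of a class-$k$ message has level $j\ge k$. Cut the messages at the division points of all users, and treat the finitely many pieces as separate messages.

Apply $r_k$ passes to every piece of class $k$. This takes time $c\sum_k g_kr_k$. A piece requested at level $j$ has class $k\le j$, so $r_k\ge r_j$. It therefore has a representation of age $1-\delta^{r_j}$, namely the one produced by its first $r_j$ passes.

Apply Lemma IV.2 to these representations and to the level-$j$ requests. This gives a pool of load $g_j-g_{j+1}$ and age $1-\delta^{r_j}$. Delivering the pools of all levels meets every request and proves (9). ∎

### B. Comparison with the Outer Bound

Fix a real number $\lambda\ge1$. Let $E$ be exponential with mean one, and put

$$r_k=\Big\lceil\frac{E}{\lambda k\ln(1/\delta)}\Big\rceil.$$

These integers are almost surely positive and nonincreasing in $k$, and $\Pr(r_k>l)=\delta^{\lambda kl}$ for integers $l\ge0$. Since (9) holds for each such realization, we may take its expectation.

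The function $u\varphi(u)=u/(\delta^{-u}-1)$ is decreasing. Hence

$$\mathbb E\,r_k=1+\varphi(\lambda k)\le1+\varphi(k)/\lambda.\tag{10}$$

Writing $y_l=\delta^l$, we also have

$$\mathbb E\,F(r_k)=\sum_{l\ge1}\frac{y_l(1-y_l^{k})}{1-y_l}+\sum_{l\ge1}\frac{y_l(y_l^{k}-y_l^{\lambda k})}{1-y_l}.$$

The first sum equals $\sum_{j\le k}\varphi(j)$. For the second, use $y/(1-y)\le1/\ln(1/y)$. It is at most

$$\sum_{l\ge1}\int_k^{\lambda k}y_l^{u}\,du=\int_k^{\lambda k}\varphi(u)\,du\le\varphi(1)\ln\lambda.$$

Substitute these bounds and (10) into (9), and sum by parts. The result is

$$T^*\le c\,\big[W+\Phi+\Phi/\lambda+g\varphi(1)\ln\lambda\big].\tag{11}$$

For $K$ unit messages with disjoint audiences, we have $g_k=1$ for $k\le K$ and $g_k=0$ otherwise. In this case take all $r_k$ equal to a single random $r$ with $\Pr(r>l)=\delta^{Kl}$. Then $\mathbb E\,r=1+\varphi(K)$ and $\mathbb E\,F(r)=\sum_{j\le K}\varphi(j)=\Phi$. Hence

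$$T^*\le c\,\big[K+\Phi+K\varphi(K)\big].\tag{12}$$

### C. The Two Channels

*On/off model.* Take $(\theta,c)=(p,1)$ and $\lambda=\Phi/(g\varphi(1))$. Then (11) is the first upper bound in (2). The second follows from $1+\ln\lambda\le\lambda$ and

$$\Phi=\sum_k\frac{g_k\delta^k}{1-\delta^k}\le\delta\,T_{\rm out}.$$

Equation (12) gives the first claim of part (c).

*Fading model with $M\ge N$.* We first construct a $(\theta,\theta+N^2\theta^2)$-pass. Divide the input vector into three portions.

- A fraction $N\theta(1-\theta)^{N-1}$ is sent from $N$ antennas, $N$ symbols per slot. The $N$ outputs in a slot are almost surely an invertible image of these symbols. Label the output of user $i$ by $\{i\}$.
- For each $J$ with $|J|\ge2$, a fraction $\pi_\theta(J)$ is broadcast at one symbol per slot and labeled $J$. These fractions total at most $\binom N2\theta^2$.
- The remaining fraction $\pi_\theta(\emptyset)$ is not sent, and is labeled $\emptyset$.

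Now fix $\lambda$ and let $\theta\to0$. Then $c\to0$, $c\varphi(k)\to1/k$ and $c\Phi\to T_{\rm out}$. Equation (11) becomes

$$T^*\le T_{\rm out}(1+1/\lambda)+g\ln\lambda.$$

Choosing $\lambda=T_{\rm out}/g$ proves (3). In the same limit, (12) becomes $T^*\le H_K+1$. ∎

## Appendix

### A. Proof of the Outer Bounds

We use two known converses for private messages with delayed state information. For every ordering $i_1,\dots,i_N$ of the users, achievable rates in the on/off model satisfy [3]–[5]

$$\sum_{k=1}^N\frac{R_{i_k}}{1-\delta^k}\le1.\tag{13}$$

Achievable DoF in the fading model satisfy [2], [15]

$$\sum_{k=1}^N\frac{d_{i_k}}{\min(k,M)}\le1.$$

Take the greedy order, and require only that user $i_k$ decode the messages of class $k$. A multicast code for $w/T$ is then a private-message code with rates $g_k/T$. Hence $T^*\ge T_{\rm out}$. In the fading model $T_{\rm out}\ge W/M$, which gives the lower bound in (1) and also $d_\Sigma\le M$.

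### B. From Noiseless Linear Schemes to Degrees of Freedom

Fix one of the fading schemes above, at a fixed $n$. It uses a deterministic number $n'$ of slots and carries $k_s$ symbols of message $s$. Let $\boldsymbol\xi_s$ be these symbols, and let $\boldsymbol\xi$ be their concatenation. The input is $X[t]=G_t\boldsymbol\xi$, where $G_t$ is an almost surely finite, measurable function of past gains.

Take $\boldsymbol\xi\sim\mathcal{CN}(0,I)$ and send

$$\frac{\sqrt P}{1+\|G_t\|_F}\,G_t\boldsymbol\xi.$$

This meets the power constraint. A user in $\mathcal U_s$ multiplies its observations by the known factors $1+\|G_t\|_F$ and applies its noiseless linear decoder. It obtains $\sqrt P\,\boldsymbol\xi_s+\boldsymbol\zeta$. Given the gains, $\boldsymbol\zeta$ is Gaussian and independent of $\boldsymbol\xi$. Its covariance $Q$ is almost surely finite and does not depend on $P$.

The mutual information between $\boldsymbol\xi_s$ and this output, given the gains, is at least

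$$k_s\,\mathbb E\log\Big(1+\frac P{1+\|Q\|}\Big).$$

By Fatou's lemma, its ratio to $\log P$ has lower limit at least $k_s$.

Repeated blocks form a memoryless channel for each message and each member of its audience. An outer Gaussian random code achieves the minimum of these finitely many mutual informations. Thus all messages simultaneously obtain $k_s/n'$ DoF. Letting $n$ grow gives the delivery times claimed above.

### C. Proof of Corollary III.3

In both parts, the relay obtains the sum of each pair's symbols during one block and multicasts these sums during the next. Each user subtracts its own symbols. Over many blocks, the achievable rate is the smaller of the uplink and downlink rates.

*Part (a).* The cut separating $\mathsf B_1,\dots,\mathsf B_K$ from the other terminals has at most $M$ DoF, so $Kd\le M$.

For the uplink we adapt the alignment of [11] to the computation of sums; see [16] for a related use of alignment. In this paragraph and the next three, $h_{ua}$ is the uplink gain from user $u$ to antenna $a$, and $k(u)$ is the pair containing $u$. Draw auxiliary i.i.d. complex Gaussian numbers $f_k[t]$, known to all terminals. By Fubini's theorem they can be fixed afterwards.

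Let $\mathcal V_a(b)$ be the set of monomials in the $\Gamma=2K(M-1)$ quantities

$$f_{k(u)}\,h_{ua'}/h_{ua}\qquad(u\text{ any user},\ a'\ne a),$$

with exponents in $\{0,\dots,b-1\}$. These $b^\Gamma$ monomials are distinguished by their exponents of the variables $h_{ua'}$ with $a'\ne a$. User $u$ has $Mb^\Gamma$ symbols $\xi_{u,a,m}$ and sends

$$X_u=\sum_{a=1}^M\frac{f_{k(u)}}{h_{ua}}\sum_{m\in\mathcal V_a(b)}m\,\xi_{u,a,m},$$

with all coefficients evaluated at the current slot. Apart from noise, antenna $a$ receives

$$\sum_{k=1}^K\sum_{m\in\mathcal V_a(b)}f_k\,m\,(\xi_{\mathsf A_k,a,m}+\xi_{\mathsf B_k,a,m}),$$

plus interference spanned by the monomials in $\bigcup_{a'\ne a}\mathcal V_{a'}(b+1)$.

The desired monomials $f_km$ are distinct. In every interference monomial, the total degree in the $f$ variables equals the sum of the positive exponents of the $h$ variables. In every desired monomial it is larger by one, so the two families are disjoint. By the fact stated in Section V-B, the relay recovers all the sums from $Kb^\Gamma+(M-1)(b+1)^\Gamma$ slots. As $b\to\infty$, the time per symbol of each user tends to $(K+M-1)/M$. This is less than the downlink time $K/M+10\sqrt K$ of Theorem III.1.

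To restore the noise, the users scale each slot by a common state-dependent factor that meets their power constraints. The relay's linear estimates of the sums then have error $P^{-1/2}$ times a conditionally Gaussian vector, whose covariance is finite and independent of $P$. It feeds these estimates into the linear downlink scheme. For $P\ge1$, its power normalization can be chosen independently of $P$. The argument of Appendix B now applies from end to end.

*Part (b).* Fix the messages of the $\mathsf B_k$ at values for which the error probability is at most its average. The relay's input is then a function of the messages of the $\mathsf A_k$ and of past states. Applying (13) with $\mathsf B_1,\dots,\mathsf B_K$ first gives $R\le1/T_K$.

On the uplink, whenever some pair has both links on, schedule one such pair by a cyclically rotating priority. Both of its members send their next bit, and all other users send zero. Each pair delivers sums at rate $(1-(1-p^2)^K)/K$. By hypothesis, this is at least $p/(Kp+\delta)$. Since $T_K\ge K+\delta/p$, it is also at least $1/T_K$. Theorem III.2(c) supplies the downlink rate $1/(T_K+K\varphi(K))$, which completes the proof. ∎

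## References

[1] S.-C. Lin and I-H. Wang, "On two-pair two-way relay channel with an intermittently available relay," arXiv:1504.05679, 2015.

[2] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, vol. 58, no. 7, 2012.

[3] C.-C. Wang, "On the capacity of 1-to-K broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[4] M. Gatzianas, L. Georgiadis, and L. Tassiulas, "Multiuser broadcast erasure channel with feedback: Capacity and algorithms," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, 2013.

[5] A. Ghorbel, M. Kobayashi, and S. Yang, "Content delivery in erasure broadcast channels with cache and feedback," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016; arXiv:1602.04630.

[6] A. Vahid, S.-C. Lin, and I-H. Wang, "Capacity region of erasure broadcast channels with common message and feedback," arXiv:1910.05912, 2019.

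[7] Y. Wang and M. K. Varanasi, "Degrees of freedom of the two-user MIMO broadcast channel with private and common messages under hybrid CSIT models," arXiv:1603.06910, 2016.

[8] E. Onaran, M. Gatzianas, and C. Fragouli, "Coding schemes for broadcast erasure channels with feedback: The two multicast case," EPFL Infoscience record 184032, 2013.

[9] T. Gou, S. A. Jafar, and C. Wang, "On the degrees of freedom of finite state compound wireless networks," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011; arXiv:0909.4177.

[10] M. A. Maddah-Ali, "On the degrees of freedom of the compound MISO broadcast channels with finite states," in *Proc. IEEE ISIT*, 2010.

[11] V. R. Cadambe and S. A. Jafar, "Interference alignment and the degrees of freedom of wireless X networks," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, 2009.

[12] H. Maleki, S. A. Jafar, and S. Shamai, "Retrospective interference alignment over interference networks," *IEEE J. Sel. Topics Signal Process.*, vol. 6, no. 3, 2012.

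[13] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[14] J. Zhang and P. Elia, "Fundamental limits of cache-aided wireless BC: Interplay of coded-caching and CSIT feedback," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017.

[15] C. S. Vaze and M. K. Varanasi, "The degrees of freedom regions of two-user and certain three-user MIMO broadcast channels with delayed CSIT," arXiv:1101.0306, 2011.

[16] U. Niesen, B. Nazer, and P. Whiting, "Computation alignment: Capacity approximation without noise accumulation," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.
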